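# Online Forest Density Estimation without Hidden Coins

Claude

*Autonomous unpublished manuscript*

**Abstract**

Online learners for Markov forests achieve sublinear regret by rounding a fractional forest at random, and their guarantees assume that the environment does not see the result. We ask what can be achieved when the environment does see it, or when the learner is deterministic. Suppose that the best forest on $n$ variables, over an alphabet of size $m$, loses at most $h\le 1/(4\ln m)$ nats per symbol. We show that the optimal competitive ratio is $\Theta\big(\log(m/h)/\log\log(m/h)\big)$ as long as this quantity is below $\sqrt n$. Beyond that point, the ratio saturates at $\sqrt n$, up to a factor $\log n$. The first rate is attained in quasi-quadratic time per round. The second follows from a routing theorem for directed graphs and is attained deterministically in polynomial time. For Ising forests without external field, the strong thin tree theorem yields a constant ratio.

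## 1 INTRODUCTION

A Markov forest is a distribution whose dependency graph is acyclic. Such a model is easy to store, inspect and query, and the one that best fits a dataset is found by computing a maximum spanning tree (Chow and Liu, 1968). Koriche (2016) studied the sequential version of this task, in which the learner commits to one forest before each outcome and pays the log-loss. His algorithm maintains a point of the forest polytope, rounds it at random, and has expected regret $\tilde O(\sqrt T)$ on every fixed sequence of $T$ outcomes.

One motivation for that work is that data may react to the learner's decisions. A deployed model is often visible to those who generate the data. However, randomized rounding only preserves the expected loss of an outcome chosen independently of the draw. This leads to our question: *how much does the learner lose when the environment sees the forest before choosing the outcome?* A deterministic learner is always in this position.

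The question rests on a static one. Koriche's fractional forests assign a loss $g(\boldsymbol x)$ to every outcome $\boldsymbol x$. For which $c$ is there a single Markov forest whose loss is at most $c\,g(\boldsymbol x)$ on *all* outcomes at once? Keeping the heaviest tree of a Carathéodory decomposition gives $c=O(n^2)$. We know of no earlier study of either question.

**Our Results.** Assume that the best forest in hindsight has cumulative loss at most $hnT$. Let $\rho_{m,n}(h)$ be the smallest multiple of $hnT$ that the learner can guarantee as $T\to\infty$. With hidden coins, this multiple is $1$. Put

$$\Lambda=\ln\frac mh,\qquad \kappa=\frac{\Lambda}{\ln(1+\Lambda)}.$$

For $h\le 1/(4\ln m)$, we prove that, up to universal constants,

$$\min\{\kappa,\sqrt n\}\ \lesssim\ \rho_{m,n}(h)\ \lesssim\ \min\{\kappa,\sqrt n\ln n\}.$$

Hannan-consistency is therefore lost, but the price has a bound that does not depend on the number of variables. The bounds match whenever $\kappa\le\sqrt n$, and in particular for all $h\ge me^{-\sqrt n}$. Otherwise, a gap of at most $O(\ln n)$ remains.

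The bound $\kappa$ holds because a tree drawn from exponential weights is good on all $m^n$ outcomes simultaneously, with Kraft's inequality paying for the union bound. The bound $\sqrt n\ln n$ uses new edges and new tables: we route a forest of stars through the fractional forest and compose conditional probabilities along the routes. A single construction gives the lower bound in both regimes. It exploits an asymmetry between symbols, and we show that the ratio is constant for binary models that are invariant under a global flip.

**Paper Structure.** Sections 2 and 3 provide background on random spanning trees and fractional forests. The game and the algorithm are given in Section 4 and analyzed in Section 5. Section 6 treats Ising forests, and Section 7 discusses related work.

## 2 RANDOM SPANNING TREES

Throughout, $n\ge4$ and $[n]=\{1,\dots,n\}$. A *weighted tree measure* is a distribution $\mu(F)\propto\prod_{e\in F}w_e$ on the spanning trees of the complete graph on $[n]$, with all $w_e>0$. Nonnegative affine functions of such a tree have Poisson-type tails, even when their coefficients have both signs.

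**Lemma 1.** Let $F$ be drawn from a weighted tree measure. Let $Y(F)=\psi+\sum_{e\in F}\phi_e$, where $|\phi_e|\le B$ and $Y\ge0$ on all spanning trees. Then, for every real $z$,

$$\ln\mathbb E\,e^{zY/(2B)}\le(e^z-1)\frac{\mathbb E Y}{2B}.$$

*Proof.* Consider an edge set $A$, of rank $r(A)$ in the graphic matroid. Let $\mathbf L$ and $\mathbf L_A$ be the reduced weighted Laplacians of the whole graph and of $A$. By the matrix-tree theorem,

$$\mathbb E\,t^{|F\cap A|}=\frac{\det(\mathbf L+(t-1)\mathbf L_A)}{\det\mathbf L}=\prod_{i=1}^{r(A)}(1-\omega_i+\omega_it),$$

where the $\omega_i\in(0,1]$ are the nonzero eigenvalues of $\mathbf L^{-1/2}\mathbf L_A\mathbf L^{-1/2}$. This is the known fact that $|F\cap A|$ is distributed as a sum of $r(A)$ independent Bernoulli variables (see Hough et al., 2006). The same then holds for $D_A=r(A)-|F\cap A|$, so $\ln\mathbb Ee^{zD_A}\le(e^z-1)\mathbb ED_A$.

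Let $A_s=\{e:\phi_e\le s\}$, so that $\phi_e=B-\int_{-B}^B\mathbf 1[e\in A_s]\,ds$. Kruskal's tree $F_0$ satisfies $|F_0\cap A_s|=r(A_s)$ for all $s$. Hence

$$\frac{Y(F)}{2B}=\frac{Y(F_0)}{2B}+\frac1{2B}\int_{-B}^BD_{A_s}\,ds.$$

Apply the convexity of $X\mapsto\ln\mathbb Ee^X$ to the average on the right. For the constant term, use $Y(F_0)\ge0$ and $z\le e^z-1$. □

## 3 FRACTIONAL FORESTS

Outcomes belong to $\mathcal X=\{0,\dots,m-1\}^n$, with $m\ge2$. We add a dummy node $o$ with $x_o=0$. A *Markov forest* $M$ is specified by an acyclic parent map $\pi:[n]\to[n]\cup\{o\}$ and a stochastic kernel $Q_v$ for each node $v$. Its log-loss is

$$\ell(M,\boldsymbol x)=-\sum_{v\in[n]}\ln Q_v(x_v\mid x_{\pi(v)}).\tag{1}$$

Let $\boldsymbol\theta$ consist of positive node tables $\theta_i$ and pair tables $\theta_{ij}$, where $\theta_{ij}$ has marginals $\theta_i$ and $\theta_j$. Together with a spanning tree $F$, these tables define a Markov tree with loss

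$$\ell(F,\boldsymbol\theta,\boldsymbol x)=-\sum_i\ln\theta_i(x_i)+\sum_{ij\in F}\phi_{ij}(\boldsymbol x),\qquad \phi_{ij}(\boldsymbol x)=\ln\frac{\theta_i(x_i)\theta_j(x_j)}{\theta_{ij}(x_i,x_j)}.\tag{2}$$

If all table entries are at least $e^{-B}$, then $|\phi_{ij}|\le B$, and Lemma 1 applies to (2).

For a distribution $\mu$ on spanning trees, the *fractional loss* is

$$g(\boldsymbol x)=\mathbb E_{F\sim\mu}\,\ell(F,\boldsymbol\theta,\boldsymbol x).$$

It depends on $\mu$ only through the edge marginals $\boldsymbol p$, and $e^{-g}$ is the function $\mathbb P_{\boldsymbol p,\boldsymbol\theta}$ of Koriche (2016, Eq. 3). This function need not sum to one, but by Jensen's inequality it satisfies Kraft's inequality:

$$\sum_{\boldsymbol x\in\mathcal X}e^{-g(\boldsymbol x)}\le1.\tag{3}$$

A *$c$-rounding* of $g$ is a Markov forest $M$ such that $\ell(M,\boldsymbol x)\le c\,g(\boldsymbol x)$ for every $\boldsymbol x\in\mathcal X$.

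## 4 THE EXPOSED GAME

In round $t$ of the *exposed game*, the learner announces a Markov forest $M^t$, possibly drawn at random. The environment sees $M^t$ and then chooses $\boldsymbol x^t$. Write

$$L_T=\sum_{t=1}^T\ell(M^t,\boldsymbol x^t),\qquad L_T^*=\min_M\sum_{t=1}^T\ell(M,\boldsymbol x^t).$$

An environment is *$h$-bounded* if it ensures $L_T^*\le hnT$ on every play. The *competitive ratio* is

$$\rho_{m,n}(h)=\limsup_{T\to\infty}\ \inf_{\text{learners}}\ \sup_{h\text{-bounded environments}}\ \frac{\mathbb EL_T}{hnT},$$

where the learner may depend on $T$ and $h$.

Algorithm 1 runs exponential weights over spanning trees and rounds the resulting fractional loss. Here $N_i^{t-1}$ and $N_{ij}^{t-1}$ count symbols and pairs of symbols in the first $t-1$ outcomes. The pseudo-counts are chosen so that the node tables are the marginals of the pair tables.

> **Algorithm 1: Rounded Forest Density Estimation (RFDE)**
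>
> **Input:** a horizon $T$, an integer $\alpha\ge1$, and a number $B\ge\ln(m^2+T/\alpha)$.
>
> For $t=1,\dots,T$:
>
> 1. Set $\theta^t_{ij}(u,v)=\dfrac{N^{t-1}_{ij}(u,v)+\alpha}{t-1+m^2\alpha}$ and $\theta_i^t(u)=\dfrac{N_i^{t-1}(u)+m\alpha}{t-1+m^2\alpha}$.
> 2. Set $\mu^t(F)\propto\exp\big(-\frac1{2B}\sum_{s<t}\ell(F,\boldsymbol\theta^s,\boldsymbol x^s)\big)$.
> 3. Let $g^t$ be the fractional loss of $(\mu^t,\boldsymbol\theta^t)$. Obtain $M^t$ from it by sampling (Section 5.2) or by routing (Section 5.3).
> 4. Announce $M^t$ and receive $\boldsymbol x^t$.

All table entries are at least $e^{-B}$. By (2), $\mu^t$ is a weighted tree measure, so Steps 1 and 2 take $O(m^2n^2)$ time. Running times count arithmetic operations.

## 5 COMPETITIVE ANALYSIS

We first compare the cumulative fractional loss with $L_T^*$. We then analyze the two rounding methods, prove the lower bound, and combine the results.

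### 5.1 FRACTIONAL LOSS

**Lemma 2.** Let $\Gamma=nm^2\alpha(1+B)+2Bn\ln n$. On every sequence of outcomes,

$$\sum_{t=1}^Tg^t(\boldsymbol x^t)\le2(L_T^*+\Gamma).$$

*Proof.* Consider a sequence of length $N\le T$ over $k$ symbols, with counts $N_u$. The add-$\alpha$ rule gives it probability at least $\prod_uN_u!\big/\prod_{s=1}^N(s+k\alpha)$. Any i.i.d. law gives it probability at most $\prod_uN_u!/N!$. The regret of the rule is therefore at most

$$\ln\binom{N+k\alpha}{k\alpha}\le k\alpha(1+B).$$

The Markov tree $(F,\boldsymbol\theta^t)$ is the product of one pair table and $n-2$ conditional tables. The pair table follows the add-$\alpha$ rule with $k=m^2$. Each conditional table follows $m$ copies of the rule with $k=m$. Every Markov forest can be represented on a spanning tree, so

$$\min_F\sum_t\ell(F,\boldsymbol\theta^t,\boldsymbol x^t)\le L_T^*+nm^2\alpha(1+B).\tag{4}$$

Let $Z_t$ be the normalizing constant of $\mu^t$, with $Z_1=n^{n-2}$. Lemma 1 with $z=-1$ gives $2B\ln(Z_{t+1}/Z_t)\le-g^t(\boldsymbol x^t)/2$. Moreover, $-2B\ln Z_{T+1}$ is at most the left side of (4). Summing over $t$ proves the claim. □

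In particular, if each $M^t$ is a $c$-rounding of $g^t$, then

$$L_T\le2c\,(L_T^*+\Gamma).\tag{5}$$

### 5.2 ROUNDING BY SAMPLING

The first method draws $F\sim\mu$ and plays $(F,\boldsymbol\theta)$. Its analysis follows the thin tree argument of Asadpour et al. (2017), with (3) in place of a bound on the number of small cuts.

**Lemma 3.** Let $\mu$ be a weighted tree measure, and let all entries of $\boldsymbol\theta$ be at least $e^{-B}$. Put

$$c_B=\frac{4B}{\ln(1+2B)},\qquad\Delta(F)=\max_{\boldsymbol x}\big[\ell(F,\boldsymbol\theta,\boldsymbol x)-c_B\,g(\boldsymbol x)\big].$$

Then $\mathbb E_{F\sim\mu}\,e^{2\Delta(F)/c_B}\le1$. In particular, some $(F,\boldsymbol\theta)$ is a $c_B$-rounding of $g$.

*Proof.* Lemma 1 with $z=\ln(1+2B)$ gives $\mathbb Ee^{2\ell(F,\boldsymbol\theta,\boldsymbol x)/c_B}\le e^{g(\boldsymbol x)}$ for each $\boldsymbol x$. Bounding the maximum by a sum and using (3),

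$$\mathbb Ee^{2\Delta(F)/c_B}\le\sum_{\boldsymbol x}e^{g(\boldsymbol x)-2g(\boldsymbol x)}\le1.$$

Hence $\Delta(F)\le0$ for some $F$. □

### 5.3 ROUNDING BY ROUTING

The factor $c_B$ grows without bound as table entries approach zero. We now obtain a factor that depends on $n$ alone.

Orient each spanning tree toward node $1$, and make $o$ the parent of node $1$. Let $y(v,u)$ be the probability under $\mu$ that $u$ is the parent of $v$. We view $y$ as a capacity on the arcs where it is positive, of which there are at most $n^2$. Write $\delta^+S$ and $\delta^-S$ for the sets of arcs leaving and entering $S$. Every oriented tree has an arc leaving each nonempty $S\subseteq[n]$, so

$$y(\delta^+S)\ge1\qquad(\emptyset\ne S\subseteq[n]).\tag{6}$$

The *load* of a random walk on an arc is its expected number of traversals of that arc. An acyclic parent map $\pi$ is *$c$-routable* if there are random walks $\gamma_v$ from $v$ to $\pi(v)$, for $v\in[n]$, whose total load on each arc $e$ is at most $c\,y(e)$.

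**Lemma 4.** If $\pi$ is $c$-routable, then $g$ has a $c$-rounding with parent map $\pi$.

*Proof.* Let $\theta_{v|u}$ be the conditional table of $v$ given $u$, with $\theta_{v|o}=\theta_v$. For an arc $e=(v,u)$, put $d_e(\boldsymbol x)=-\ln\theta_{v|u}(x_v\mid x_u)\ge0$. By (1), $g(\boldsymbol x)=\sum_ey(e)d_e(\boldsymbol x)$.

For a walk $\gamma=(v_0,\dots,v_k)$, let $Q_\gamma$ be the matrix product $\theta_{v_0|v_1}\cdots\theta_{v_{k-1}|v_k}$, which is a stochastic kernel. Keeping only the term indexed by $x_{v_1},\dots,x_{v_{k-1}}$ in this product gives

$$-\ln Q_\gamma(x_{v_0}\mid x_{v_k})\le\sum_{e\in\gamma}d_e(\boldsymbol x),$$

where arcs are counted with multiplicity.

Define $\tilde Q_v(a\mid b)=\exp\mathbb E\ln Q_{\gamma_v}(a\mid b)$. By Jensen's inequality, $\sum_a\tilde Q_v(a\mid b)\le1$, so normalizing gives a kernel $Q_v\ge\tilde Q_v$. The forest $M$ with these kernels satisfies

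$$\ell(M,\boldsymbol x)\le\sum_v\mathbb E\sum_{e\in\gamma_v}d_e(\boldsymbol x)\le c\sum_ey(e)d_e(\boldsymbol x)=c\,g(\boldsymbol x).\qquad\square$$

It remains to find a routable parent map. The main step shows that any set of nodes can be moved onto a set four times smaller, at constant congestion. Its covering argument is in the spirit of Lovász (1973).

**Lemma 5.** For every $R\subseteq[n]$, there are a set $W\subseteq[n]$ with $|W|\le|R|/4$ and, for each $v\in R$, a random path from $v$ to $W\cup\{o\}$, such that the total load is at most $8y$. Paths of length zero are allowed.

*Proof.* Add a source $\sigma$, with an arc of capacity $1/4$ to each node of $R$. Call $W\subseteq[n]$ *served* if some feasible flow from $\sigma$ delivers exactly one unit to each node of $W$ and nothing elsewhere. Take an inclusion-maximal served set $W$, with flow $f$. Clearly $|W|\le|R|/4$.

Let $r$ be the residual capacity of $f$, and let $a(v)=r(\sigma,v)$ be the unused supply at $v$. By flow conservation,

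$$r(\delta^+Z)=y(\delta^+Z)\qquad\text{for all }Z\subseteq[n]\setminus W.\tag{7}$$

We claim that $a(S)\le y(\delta^+S)$ for every nonempty $S\subseteq[n]\setminus W$. By maximality of $W$, no $v\in S$ can receive a unit of residual flow from $\sigma$. So each $v\in S$ lies in a set $Y$ with $\sigma\notin Y$ and $r(\delta^-Y)<1$. Choose a minimal family $Y_1,\dots,Y_k$ of such sets covering $S$. The sets

$$Z_i=(S\cap Y_i)\setminus\bigcup_{j\ne i}Y_j$$

are nonempty and disjoint.

Every arc from $\sigma$ to $S$ enters some $Y_j$. So does every arc from $Z_i$ to $S\setminus Z_i$, since its head lies in some $Y_j$ with $j\ne i$ and its tail does not. The remaining arcs that leave the sets $Z_i$ also leave $S$. Using (6) and (7), we obtain

$$k>\sum_jr(\delta^-Y_j)\ge a(S)+\sum_ir(\delta^+Z_i)-r(\delta^+S)\ge a(S)+k-y(\delta^+S),$$

which proves the claim.

By the claim and the max-flow min-cut theorem, a second flow bounded by $y$ carries all the unused supply to $W\cup\{o\}$. Add it to $f$, multiply by four, and decompose the result into paths. □

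**Lemma 6.** Some acyclic parent map is $300\sqrt n\ln n$-routable.

*Proof.* Let $J=\lfloor\log_2(\sqrt n\ln n)\rfloor\ge1$, $s=2^J$ and $k=n/s\ge1$.

*Gathering.* Start one particle at each node of $R_0=[n]$. We move the particles in $J$ phases, so that after $j$ phases they lie in $R_j\cup\{o\}$, where $R_j$ is a deterministic set of size at most $n2^{-j}$.

Given $R_j$, let $H_j\subseteq R_j$ consist of the nodes holding more than $2^{j+2}$ particles in expectation. Then $|H_j|\le n2^{-j-2}$. Apply Lemma 5 to $R_j\setminus H_j$, obtaining a set $W_j$ with $|W_j|\le n2^{-j-2}$. Each particle in $R_j\setminus H_j$ follows a fresh copy of the random path from its position, and the other particles stay where they are. Put $R_{j+1}=H_j\cup W_j$.

In this phase, each particle has load at most $8y$, and all particles together have load at most $2^{j+2}\cdot8y$. Over all phases, each particle therefore has load at most $8Jy$, and the total load is at most $32sy$.

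*Choosing parents.* Give each node of $R_J$ the parent $o$, and route it along its path to $o$ in a tree drawn from $\mu$. These routes have total load at most $ky$.

For $v\notin R_J$, call an endpoint *likely* if the particle from $v$ ends there with probability at least $1/(4k)$. There are at most $k+1\le2k$ endpoints, so the likely ones have total probability at least $1/2$. Independently for each $v$, draw $\pi(v)$ from the law of the endpoint, conditioned on being likely. Let $\gamma_v$ be the particle's walk, conditioned on ending at $\pi(v)$. The map $\pi$ is acyclic, since $\pi(v)\in R_J\cup\{o\}$.

Let $X_{v,e}$ be the load of $\gamma_v$ on $e$, divided by $y(e)$. This variable is a function of $\pi(v)$, and

$$0\le X_{v,e}\le D:=32kJ,\qquad\sum_v\mathbb EX_{v,e}\le64s.$$

Since $\exp(t)\le1+(\exp(1)-1)t$ on $[0,1]$, independence gives

$$\mathbb E\sum_e\exp\Big(\frac1D\sum_vX_{v,e}\Big)\le n^2\exp(110s/D).\tag{8}$$

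For some choice of $\pi$, we thus have $\sum_vX_{v,e}\le110s+2D\ln n$ on every arc. Finally, $s\le\sqrt n\ln n$, $k\le2\sqrt n/\ln n$ and $J\le\log_2n$, so

$$110s+64kJ\ln n+k\le300\sqrt n\ln n.\qquad\square$$

For a weighted tree measure, this rounding can be computed deterministically in polynomial time. The matrix-tree theorem gives $y$. Served sets are closed under taking subsets, so a maximal one is found with $n$ maximum flow computations. The conditional loads are computed by dynamic programming over the phases, and $\pi$ by applying conditional expectations to (8), as in Raghavan (1988). Lastly, the load of $\gamma_v$ is a unit flow. It can be replaced by a distribution on at most $n^2$ paths before Lemma 4 is applied.

### 5.4 LOWER BOUND

In this subsection, $0<h\le1/(4\ln m)$ and $\Lambda=\ln(m/h)$. Note that $h<1/2$, $\Lambda\ge\ln4$ and $h\Lambda\le1/4+1/e<1$.

The environment uses the all-zero outcome to force the learner to predict that a node is zero whenever its parent is. It then activates many nodes whose parents in the announced forest are zero. It also activates all but one of $K$ hubs, so that most stars centered at a hub still predict well.

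**Lemma 7.** If an integer $K\ge5$ satisfies $4K^2\le n$ and $K\ln K\le\Lambda$, then $\rho_{m,n}(h)\ge K/68$.

*Proof.* Fix a set $A$ of $K$ nodes, called hubs. Put $q=\lceil n/(4K)\rceil$ and $U=q\Lambda/K$. Then

$$q\ge K,\qquad n/K\le4q,\qquad U\ge\Lambda,\qquad U\ge q\ln K\ge q.\tag{9}$$

An *attack* is specified by a hub $a$, a set $S$ of $q$ non-hubs, and a symbol $z\ne0$. It is the outcome equal to $z$ on $S\cup(A\setminus\{a\})$ and to $0$ elsewhere.

*The comparators.* Let $\nu$ give mass $1-h/4$ to $0$ and spread the rest uniformly over the other symbols. Then $-\ln\nu(0)\le h/2$, and $-\ln\nu(z)\le2\Lambda$ for $z\ne0$.

For $b\in A$, define a star $M_b$ centered at $b$, with $x_b\sim\nu$. Given $x_b=0$, every other variable has law $\nu$. Given $x_b=z\ne0$, every other variable takes a value in $\{0,z\}$. It equals $z$ with probability $1/2$ if it is a hub, and with probability $1/K$ otherwise.

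Let $G(\boldsymbol x)=\frac1K\sum_{b\in A}\ell(M_b,\boldsymbol x)$, so that $G(\boldsymbol 0)\le hn/2$. For an attack $\boldsymbol x$ specified by $(a,S,z)$, the inequalities (9) give

$$\ell(M_b,\boldsymbol x)\le2\Lambda+K\ln2+q\ln K+2n/K\le12U\qquad(b\ne a),$$

$$\ell(M_a,\boldsymbol x)\le2\Lambda(K+q)+hn/2\le5KU.$$

Hence $G(\boldsymbol x)\le17U$ for every attack.

*Finding an attack.* Let $M$ be any Markov forest with $\ell(M,\boldsymbol0)<Khn$. We show that it loses at least $KU/2$ on some attack.

Put $\xi_v=1-Q_v(0\mid0)$. Since $\sum_v\xi_v\le\ell(M,\boldsymbol0)$, at most $n/4$ nodes have $\xi_v>4Kh$. As $K\le n/4$, at least $n/2$ non-hubs have $\xi_v\le4Kh$. Assign each of them to its parent if the parent is a hub, and to an arbitrary hub otherwise. Some hub $a$ receives at least $n/(2K)$ nodes. A forest is bipartite, so these nodes include a set $S$ of $q$ pairwise nonadjacent ones.

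In any attack $(a,S,z)$, the parent of each $v\in S$ has value $0$. By Jensen's inequality,

$$\frac1{m-1}\sum_{z\ne0}\ln\frac1{Q_v(z\mid0)}\ge\ln\frac{m-1}{4Kh}\ge\Lambda-\ln(8K)\ge\frac\Lambda2.$$

The last step uses $2\ln(8K)\le K\ln K$ for $K\ge5$. Summing over $v\in S$, we find a symbol $z$ for which the attack costs $M$ at least $q\Lambda/2=KU/2$.

*The environment.* Let $N=\lfloor hnT/(34U)\rfloor$. If $\ell(M^t,\boldsymbol0)<Khn$ and fewer than $N$ attacks have been played, the environment plays the attack just found. Otherwise it plays $\boldsymbol0$. It is $h$-bounded, because

$$L_T^*\le\sum_tG(\boldsymbol x^t)\le hnT/2+17UN\le hnT.$$

If all $N$ attacks are played, then $L_T\ge NKU/2\ge KhnT/68-KU/2$. If not, every round costs the learner at least $\min\{Khn,KU/2\}$. Since $K\le\Lambda$ and $h\Lambda\le1$, we have $KU/2\ge n\Lambda/(8K)\ge Khn/8$. So $L_T\ge KhnT/8$ in this case. Letting $T\to\infty$ completes the proof. □

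### 5.5 MAIN RESULTS

**Theorem 1.** Let $n\ge4$, $m\ge2$ and $0<h\le1/(4\ln m)$. With $\Lambda=\ln(m/h)$ and $\kappa=\Lambda/\ln(1+\Lambda)$,

$$\frac1{200}\min\{\kappa,\sqrt n\}\ \le\ \rho_{m,n}(h)\ \le\ \min\{64\kappa,\ 1200\sqrt n\ln n\}.$$

The same bounds hold for deterministic learners facing fixed sequences.

*Proof.* For the upper bound, run RFDE with $\alpha=\lceil(h/m)^3T\rceil$ and $B=4\Lambda$. This is allowed because $m^2+(m/h)^3\le(m/h)^4$. We have

$$\lim_{T\to\infty}\frac\Gamma{hnT}=h(1+4\Lambda)e^{-\Lambda}\le2h\le1.$$

By (5), playing $c$-roundings gives ratio at most $4c$. Lemma 3 provides $c\le16\kappa$, and Lemmas 4 and 6 provide $c=300\sqrt n\ln n$. Both learners are deterministic, the first using exhaustive search.

For the lower bound, let $K=\lfloor\min\{\kappa,\sqrt n/2\}\rfloor$. Since $\kappa\le1+\Lambda$, we have $K\ln K\le\Lambda$. If $K\ge5$, then $K\ge\frac5{12}\min\{\kappa,\sqrt n\}$ and Lemma 7 gives the result.

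If $K<5$, it suffices to show that $\rho_{m,n}(h)\ge1$. Let $\beta\le1/2$ have binary entropy $h$. Draw the sequence uniformly among the binary $n\times T$ arrays with $\lfloor\beta nT\rfloor$ ones. Each array has $L_T^*\le hnT$, and there are $e^{(h-o(1))nT}$ of them. The expected log-loss of any learner is at least the logarithm of this number.

Finally, against a deterministic learner, each of these environments yields a fixed sequence with the stated loss. □

The next theorem gives efficient guarantees that require no knowledge of $h$ and no restriction on the environment.

**Theorem 2.** Run RFDE in the exposed game with $\alpha=1$ and $B=\ln(T+m^2)$, so that $\Gamma=O\big(n(m^2+\ln n)B\big)$.

1. With sampling, for every $\eta\in(0,1)$, with probability at least $1-\eta$,
$$L_T\le\frac{8B}{\ln(1+2B)}\Big(L_T^*+\Gamma+\ln\frac1\eta\Big).$$
2. With routing, the learner is deterministic, runs in polynomial time, and always satisfies
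$$L_T\le600\sqrt n\ln n\,(L_T^*+\Gamma).$$

*Proof.* Let $\Delta_t$ be the quantity of Lemma 3 in round $t$. Whatever the environment does, $\ell(M^t,\boldsymbol x^t)\le c_Bg^t(\boldsymbol x^t)+\Delta_t$. By that lemma, $\exp\big(\frac2{c_B}\sum_{s\le t}\Delta_s\big)$ is a supermartingale. So $\sum_t\Delta_t\le\frac{c_B}2\ln\frac1\eta$ with probability at least $1-\eta$, and Lemma 2 gives the first statement. The second follows from (5) and Section 5.3. □

A weighted tree measure can be sampled within total variation $\varepsilon$ in time $O(n^2\log n\log(n/\varepsilon))$ (Anari et al., 2021). Taking $\varepsilon=\eta/T$ makes the first learner quasi-quadratic in $n$ per round, with failure probability at most $2\eta$.

## 6 ISING FORESTS

An *Ising forest without external field* is a binary Markov forest whose roots are uniform, and in which each edge $e$ flips the parent's value with some probability $\epsilon_e$. Interactions of both signs are allowed. Let $\mathcal I_n$ denote this class.

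We use the strong thin tree theorem, proved in a recent preprint (OpenAI, 2026). It states that every $k$-edge-connected multigraph has a spanning tree containing at most an $O(1/k)$ fraction of each cut. Rounding weights up to rationals and clearing denominators gives the following form, where $\delta S$ is the undirected cut of $S$:

> There is a universal constant $\tau$ such that every graph with nonnegative weights $w$, in which all cuts have weight at least $1$, has a spanning tree $F$ with $|F\cap\delta S|\le\tau\,w(\delta S)$ for all $S$.

Only this section depends on that preprint. The earlier theorem of Anari and Oveis Gharan (2015) gives the statement with $\tau=(\log\log n)^{O(1)}$.

**Theorem 3.** Let $\mu$ be any distribution on spanning trees, and let $\boldsymbol\theta$ be the Ising tables given by flip probabilities $\epsilon_e\in(0,1)$. Then $g$ has a $(16\tau+5)$-rounding in $\mathcal I_n$. Consequently, for $T\ge2$, some deterministic learner playing in $\mathcal I_n$ guarantees

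$$L_T\le(32\tau+10)\Big(\min_{M\in\mathcal I_n}\sum_t\ell(M,\boldsymbol x^t)+O(n\ln n\ln T)\Big).$$

*Proof.* Exchanging the two symbols at some nodes preserves $\mathcal I_n$, so we may assume that $\boldsymbol0$ minimizes $g$. Let $\boldsymbol p$ be the edge marginals of $\mu$, and let $\beta=\sum_ep_e\epsilon_e$. For an outcome $\boldsymbol x$ with support $S$,

$$g(\boldsymbol x)\ge g(\boldsymbol0)\ge\ln2+\beta,\qquad g(\boldsymbol x)\ge\sum_{e\in\delta S}p_e\ln\frac1{\epsilon_e}.\tag{10}$$

For $j\ge0$, let $E_j=\{e:\epsilon_e\le\exp(-2^j)\}$. The edges outside $E_j$ have total $\boldsymbol p$-weight at most $\beta\exp(2^j)$. Starting from the single part $[n]$, split a part in two whenever the $E_j$-edges between the two sides have weight below $1/2$. Suppose that this ends with $k_j$ parts.

The edges between parts have total weight at least $k_j-1$, since $\boldsymbol p$ is an average of spanning trees. Those in $E_j$ contribute at most half of $k_j-1$. Therefore

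$$k_j-1\le2\beta\exp(2^j).\tag{11}$$

Apply the thin tree theorem inside each part, with weights $2\boldsymbol p$ on $E_j$. We obtain a forest $F_j$ with $k_j$ components, such that $|F_j\cap\delta S|\le2\tau\,p(E_j\cap\delta S)$ for all $S$.

Now build a single forest. Scan the levels downward, starting from one where $E_j$ is empty, and add the edges of $F_j$ one at a time unless they create a cycle. After level $j$ there are at most $k_j$ components, so level $j$ adds at most $k_{j+1}-1$ edges. Give these edges flip probability $\exp(-2^{j+2})$. The resulting model $M$ satisfies

$$\ell(M,\boldsymbol x)\le k_0\ln2+\sum_j2(k_{j+1}-1)\exp(-2^{j+2})+\sum_j2^{j+2}|F_j\cap\delta S|.$$

By (11), the first two terms sum to at most $\ln2+5\beta$, which is at most $5g(\boldsymbol x)$ by (10). For the third, note that $\sum_{j:e\in E_j}2^j\le2\ln(1/\epsilon_e)$. By (10), this term is at most $16\tau g(\boldsymbol x)$. This proves the rounding claim.

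For the online claim, estimate each flip probability by the add-one rule in Step 1 of RFDE, and take $B=\ln(2T+2)$. The proof of Lemma 2 applies to $\mathcal I_n$, with one binary estimator per edge and $\Gamma=O(n\ln n\ln T)$. Then use (5). □

## 7 DISCUSSION

It is classical that deterministic prediction with a nonconvex decision set can force a multiplicative loss. For binary mistakes, the optimal factor is two (Littlestone and Warmuth, 1994). Vovk (1998) characterized such factors through the pointwise domination of mixed predictions, and our reduction to rounding follows that principle. Our contribution is to determine the factor for Markov forests.

The fractional part of RFDE is assembled from known tools. Meilă and Jaakkola (2006) combined consistent Dirichlet priors with the matrix-tree theorem. Their Bayesian mixture is deterministic and has logarithmic regret, but its predictions are not forests. Bhattacharyya et al. (2024) applied exponential weights to Markov trees, both as a mixture and with random sampling. As in Koriche (2016), their guarantee for single trees concerns outcomes that are independent of the draw. Theorem 2 shows what sampling achieves without this independence. Theorem 1 shows that, when $\kappa\le\sqrt n$, no other way of choosing a forest improves on suitably smoothed sampling by more than a constant factor.

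Pointwise rounding is a log-loss counterpart of the thin tree problem (Asadpour et al., 2017; Anari and Oveis Gharan, 2015; OpenAI, 2026). Symmetric tables lead to undirected cuts, and the constant-factor theorem carries over. General tables lead to directed cuts, and Lemma 7 rules out a constant factor even for binary variables. Lemma 5 is related to directed source location (Bárász et al., 2005). There, each node's connectivity requirement is imposed separately, whereas here all nodes must be routed at once.

Two questions remain open. The first is whether the factor $\ln n$ in Lemma 6 can be removed, which would make Theorem 1 tight in its whole range. The second is computational. Our deterministic learner with ratio $O(\kappa)$ searches exhaustively, and the learner of Theorem 3 needs a minimizer of $g$. We have not shown that either guarantee can be attained deterministically in polynomial time.
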